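# Communication Thresholds for the Distributed Control of Residential Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much information $I$ households must transmit to flatten their total demand as well as a centralized controller does. The batteries are identical, the loads are independent and identically distributed with known law, and messages are the only source of shared information. For the finite-horizon scheduling problem of Braun et al., with bounded loads and strict complementarity, we find the optimal large-population trade-off over all interactive protocols. Above a finite threshold, one upload and one broadcast give the exact centralized optimum with probability exponentially close to one. Below it, every protocol has a loss of order $I$. For real-time control with Brownian loads, without forecasts or power limits, the threshold is $R^\star=2\pi^2\sigma^2/C^2$ nats per household and unit time, where $\sigma^2$ is the load intensity and $C$ the battery capacity. The optimal mean square of the total demand fluctuation has order $I$ below $R^\star$, order $I^{1/3}$ at $R^\star$, and order one above it. We determine the leading constant on both sides, and a second threshold, smaller than $4R^\star$, from which centralized performance is attained as $I\to\infty$. The real-time upper bounds use Gaussian links with feedback.**

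***Index Terms*—Distributed Control, Communication Constraints, Fisher Information, Smart Grid**

## I. Introduction

Residential batteries smooth the demand of a neighborhood better when they are coordinated. Braun, Grüne, Kellett, Weller, and Worthmann [1] compared a decentralized controller, which sends no messages, with a centralized one, which knows everything. They then gave an iterative algorithm whose cost converges to the centralized optimum. Later work applied other optimization methods to the same architecture [2], [3].

A main purpose of these algorithms is to retain centralized performance with little communication. Their analysis does not say how much communication is necessary, whether iteration helps to reduce it, or what can be achieved with a smaller budget. Information requirements are well studied for a single feedback loop [4]–[7] and a single battery [8]. In a network, however, each household knows its own state, can act on it without reporting, and is judged only through the total demand.

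In this paper, we answer these questions for large networks of identical batteries with independent, identically distributed loads of known law. We charge for the information sent by households and allow the central entity to reply freely. The central entity has no separate sensor, such as a feeder meter.

Our first result, Theorem III.3, concerns the optimization problem of [1], including its power limits, with bounded loads and under strict complementarity. At every positive communication budget, a single round is asymptotically as good as any number of iterations. A finite budget per household gives the exact optimum with high probability.

Our main result, Theorem IV.5, solves the closed-loop problem for Brownian loads without forecasts or power limits. Let $R$ be the information rate per household. The centralized cost is $v=\pi^2\sigma^4/C^2$ for every $I$, and the decentralized cost is $Iv$. Between them, the optimal cost behaves as follows.

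| Rate | Optimal cost as $I\to\infty$ |
|---|---|
| $R<R^\star$ | $Iv\,(1-R/R^\star)^2+O(v\sqrt I)$ |
| $R=R^\star$ | $\Theta(vI^{1/3})$ |
| $R^\star<R<R^{\star\star}$ | converges to a finite limit larger than $v$, given by (12) |
| $R\ge R^{\star\star}$ | converges to $v$ |

The lower bounds cover arbitrary message exchanges, including those between neighbors. The upper bounds are attained by one family of controllers using Gaussian links with feedback.

Section II defines the two models. Section III treats scheduling, and Section IV treats real-time control and compares our results with earlier work. Section V illustrates the size of the thresholds, and Section VI concludes.

## II. The Residential Energy System

We consider $I$ Residential Energy Systems (RESs). Entropy $H$, differential entropy $h$, and mutual information $\operatorname{MI}$ are measured in nats. We use their standard properties from [9].

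### A. The Scheduling Problem

As in [1], the state of charge $x_i$, charging power $u_i$, net load $w_i$, and grid demand $z_i$ satisfy

$$x_i(k+1)=x_i(k)+Tu_i(k),\qquad z_i(k)=w_i(k)+u_i(k),$$

with $0\le x_i\le C$ and $\underline u\le u_i\le\overline u$. All batteries have the same parameters and initial charge, as in the case study of [1]. Over a fixed horizon $N$, the feasible inputs therefore form a common polytope $\mathcal U\subset\mathbb R^N$.

RES $i$ knows its profile $w_i\in\mathbb R^N$. The profiles are bounded and i.i.d. across RESs, with arbitrary dependence over time. Let $d_i$ be $w_i$ minus its time average, and put $\bar d=I^{-1}\sum_i d_i$ and $d=\mathbb Ed_1$. The cost in [1, (7)], multiplied by $I^2$, and its minimum are

$$\mathcal V=\Big|\sum_i(d_i+u_i)\Big|^2,\qquad \mathcal V^\sharp=I^2\min_{u\in\mathcal U}|\bar d+u|^2 .$$

Let $u^\star$ minimize $|d+u|$ over $\mathcal U$, and set $\lambda=d+u^\star$. Then $u^\star$ belongs to the face $F=\operatorname{argmin}_{u\in\mathcal U}\langle\lambda,u\rangle$.

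**Assumption II.1** (strict complementarity)**.** *The point $u^\star$ lies in the relative interior of $F$.*

This holds, for example, if $-d$ is an interior point of $\mathcal U$. It also permits active capacity and power constraints.

A *scheduling protocol* uses a shared random seed $U$ and private seeds, independent of each other and of the loads. Let $\xi_i$ consist of the profile and private seed of RES $i$. Finitely many messages from countable alphabets are sent, and everyone sees them. The next speaker, or termination, is determined by $U$ and the earlier messages. A message may also depend on the speaker's $\xi_i$.

If $G$ is the transcript, each $u_i\in\mathcal U$ is a function of $(\xi_i,G,U)$. We define

$$\Delta_I(b)=\inf\{\mathbb E(\mathcal V-\mathcal V^\sharp):\ H(G\mid U)\le bI\}.$$

A protocol sending on average $b/\ln2$ bits per RES meets this constraint. Replies by the central entity are functions of $(G,U)$ and are not charged.

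### B. The Real-Time Problem

Now let the cumulative net load of RES $i$, after subtraction of a constant nominal power, be $\sigma B_i(t)$. The $B_i$ are independent standard Brownian motions with respect to a common filtration, to which all processes are adapted. Thus there are no forecasts. With $Z_i$ the cumulative grid energy above nominal,

$$x_i(t)=x_i(0)+Z_i(t)-\sigma B_i(t)\in[0,C],\qquad \sum_iZ_i(t)=\int_0^tS(s)\,ds. \tag{1}$$

There are no individual power limits, and the controller may choose the initial states. The total demand fluctuation $S$ is progressively measurable, and the cost is

$$V=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tS(s)^2ds .$$

Independent private and shared seeds are drawn at time zero. Let $\xi_i^t$ consist of the private seed and $B_i|_{[0,t]}$. Let $G^t$ be the record of all messages up to time $t$, including the shared seed.

**Definition II.2.** *A real-time protocol is a system (1) such that, for every $t$,*

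- *(P1) $x_i(t)$ is a function of $(\xi_i^t,G^t)$;*
- *(P2) $\xi_1^t,\dots,\xi_I^t$ are conditionally independent given $G^t$.*

*Its rate is $\limsup_{t\to\infty}\operatorname{MI}(\xi_1^t,\dots,\xi_I^t;G^t)/(It)$. The infimum of $V$ over protocols of rate at most $R$ is denoted by $V_I(R)$.*

Property (P2) expresses that each message depends only on its sender's data and on earlier messages. It holds for digital protocols, by (3) below, and their rate is at most their entropy rate per RES. It also holds for Gaussian links (Lemma IV.2).

## III. Scheduling with One Round of Communication

Let $L$ be the linear space parallel to $F$, and let $P$ be the orthogonal projection onto $L$. Note that $P\lambda=0$.

### A. The One-Round Algorithm

A *code* is a triple $(U,A,u)$, jointly distributed with $d_1$, with the following properties. The variable $U$ takes finitely many values and is independent of $d_1$. The message $A$ lies in $\mathbb N$, the input $u$ lies in $F$, and $q=P(d_1+u)$ has mean zero. With $\hat q=\mathbb E[q\mid A,U]$, define

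$$D(b)=\inf\{\mathbb E|q-\hat q|^2:\ H(A\mid U)\le b\},\qquad b^\star=\inf\{b\ge0:D(b)=0\}.$$

This problem involves only one RES. The function $D$ is finite and nonincreasing. It is convex because $U$ can mix two codes, and hence it is continuous on $(0,\infty)$.

We also use a *rounding code*. Round $P(d_1+u^\star)$ randomly and without bias to a point $q$ of a fine lattice in $L$. Transmit $q$, and add the rounding error to $u^\star$. By Assumption II.1, for a sufficiently fine lattice the resulting input stays in $F$ after adding any vector of $L$ of norm at most some $\varrho>0$. This code has finite entropy and zero distortion. Therefore $b^\star<\infty$.

---

**Algorithm 1** One-Round Scheduling

**Input:** A code and a reserve size $n_0\le I$. The first $n_0$ RESs use the rounding code and the others use the given code. Their variables $U_i$ are independent and are drawn from the shared seed.

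**Phase 1 (RES $i$):** Draw $(A_i,u_i)$ from its conditional law given $(d_i,U_i)$, and transmit $A_i$.

**Phase 2 (Central Entity):** Broadcast the projection of $-n_0^{-1}\sum_i\hat q_i$ onto the ball of radius $\varrho$ in $L$.

**Phase 3 (RES $i\le n_0$):** Add the broadcast vector to $u_i$.

---

### B. Optimality of Algorithm 1

**Lemma III.1.** *There are $c>0$ and a neighborhood of $d$ such that, for $\bar d$ in this neighborhood and all $u_i\in\mathcal U$,*

$$\mathcal V-\mathcal V^\sharp\ \ge\ \Big|\sum_iP(d_i+u_i)\Big|^2+cI\sum_i\operatorname{dist}(u_i,F). \tag{2}$$

*Equality holds if all $u_i$ belong to $F$.*

*Proof:* Put $u^\sharp=u^\star-P(\bar d-d)$ and $\lambda^\sharp=\bar d+u^\sharp$. Then $P\lambda^\sharp=0$, and $u^\sharp\in F$ for $\bar d$ near $d$.

The affine function $u\mapsto2\langle\lambda^\sharp,u-u^\sharp\rangle$ vanishes on $F$. At the vertices of $\mathcal U$ outside $F$ it is positive when $\bar d=d$, and hence uniformly positive nearby. By convexity of the distance, it is at least $c\operatorname{dist}(u,F)$ on $\mathcal U$. In particular, $u^\sharp$ is optimal. With $\bar u=I^{-1}\sum_i u_i$,

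$$\mathcal V-\mathcal V^\sharp=I^2|\bar u-u^\sharp|^2+2I\sum_i\langle\lambda^\sharp,u_i-u^\sharp\rangle .$$

Both assertions follow from $P(\bar u-u^\sharp)=P(\bar u+\bar d)$. ■

**Lemma III.2.** *Consider triples $(U_n,A_n,u_n)$, where $U_n$ is any random element independent of $d_1$, $A_n\in\mathbb N$, and $u_n\in\mathcal U$. Define $q_n$ and $\hat q_n$ as above. Suppose that*

$$H(A_n\mid U_n)\le b+o(1),\quad \mathbb Eq_n\to0,\quad \mathbb E\operatorname{dist}(u_n,F)\to0,\quad \mathbb E|q_n-\hat q_n|^2\to D_0 .$$

*Then some code has entropy at most $b$ and distortion at most $D_0$. In particular, the infimum defining $D(b)$ is attained, and $D(b^\star)=0$.*

*Proof:* The four displayed quantities form the average over $U_n$ of a vector in $\mathbb R^{N+3}$. By Carathéodory's theorem we may assume that $U_n\in\{1,\dots,N+4\}$. Pass to a subsequence along which the probabilities of these values converge. Values with limiting probability zero can be discarded, since entropy is nonnegative and the other quantities are bounded.

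Condition on a remaining value. The entropies of $A_n$ are then bounded by a constant $H_0$. Label the messages in order of decreasing probability. Since $\mathbb P(A_n=k)\le1/k$, we have $\mathbb P(A_n>k)\le H_0/\ln k$ for $k\ge2$. Thus the laws of $(d_1,A_n,u_n)$ are tight.

Along a further subsequence these laws converge, and so does the bounded value of $\hat q_n$ assigned to each message. In the limit, $d_1$ keeps its law and $u\in F$. The means and squared errors converge, and the entropy cannot increase, by Fatou's lemma. Replacing the limiting estimates by conditional means can only reduce the error. Mixing over the remaining values of $U$ gives the code. ■

**Theorem III.3.** *In the setting of Section II-A, let Assumption II.1 hold. For every $b>0$,*

$$\lim_{I\to\infty}\Delta_I(b)/I=D(b),$$

*and the limit is the same if only Algorithm 1 is allowed. Moreover:*

1. *If $b>b^\star$, Algorithm 1 with budget $b$ achieves $\mathcal V=\mathcal V^\sharp$ with probability at least $1-e^{-c'I}$, for some $c'>0$ and all large $I$.*
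2. *If $0\le b<b^\star$, then $\Delta_I(b)=\Theta(I)$, the same order as without communication.*

*Proof:* By Hoeffding's inequality, Lemma III.1 applies outside an event of exponentially small probability. Both sides of (2) are $O(I^2)$, so this event contributes $o(1)$ to expectations. Taking $u_i=u^\star$ shows that $\Delta_I(0)=O(I)$.

For the upper bound, take $0\le b'<b$ and a code attaining $D(b')$. Let $n_0=\lceil\delta I\rceil$, with $\delta>0$ so small that Algorithm 1 meets the budget for large $I$. The $\hat q_i$ are independent, bounded, and centered. Hence the projection in Phase 2 is inactive except with exponentially small probability. Outside the two exceptional events,

$$\mathcal V-\mathcal V^\sharp=\Big|\sum_i(q_i-\hat q_i)\Big|^2,$$

where $q_i$ refers to Phase 1. The expected loss is therefore at most $ID(b')+o(1)$. Let $b'\uparrow b$. If $b>b^\star$, the choice $b'=b^\star$ proves assertion 1.

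For the lower bound, consider any protocol within the budget. For fixed $U$, each transcript $g$ determines sets $E_i(g)$ such that

$$\{G=g\}=\bigcap_i\{\xi_i\in E_i(g)\}. \tag{3}$$

Indeed, $E_i(g)$ consists of the data for which RES $i$ would send its part of $g$; see [10]. Consequently the $\xi_i$ are independent given $(G,U)$. Writing $\xi_{-i}$ for the data of the other RESs and taking logarithms of the probabilities in (3), we also get

$$H(G\mid U)=\sum_iH(G\mid U,\xi_{-i}).$$

Choose $i$ uniformly at random, and consider the triple $((i,U,\xi_{-i}),G,u_i)$ with load $d_i$. Its entropy is at most $b$. By conditional independence, its distortion is

$$\frac1I\sum_i\mathbb E\big|q_i-\mathbb E[q_i\mid G,U]\big|^2\le\frac1I\,\mathbb E\Big|\sum_iq_i\Big|^2\le\frac{\mathbb E(\mathcal V-\mathcal V^\sharp)}I+o(1).$$

For protocols with loss $O(I)$, inequality (2) shows that this triple also satisfies $\mathbb Eq=O(I^{-1/2})$ and $\mathbb E\operatorname{dist}(u,F)=O(I^{-1})$. Lemma III.2 gives $\liminf_I\Delta_I(b)/I\ge D(b)$ for every $b\ge0$. This proves the limit and assertion 2. ■

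**Example III.4.** *Let $N=2$, $T=1$, $C=4$, $x_i(0)=2$, and $\overline u=-\underline u=1$, so that $\mathcal U=[-1,1]^2$. Let $w_i=(a_i,-a_i)$, with $a_i$ uniform on $[-2,2]$. In a code with zero distortion, given $U$, each message confines $a_i$ to an interval of length two. It therefore has probability at most $1/2$, and $b^\star\ge\ln2$. The choice $q=\operatorname{sign}(a_i)(1,-1)$ attains this bound. The threshold is exactly one bit per RES.*

## IV. Real-Time Control at a Given Rate

In the algorithm and proofs we take $C=\sigma=1$. The general case follows by measuring energy in units of $C$ and time in units of $C^2/\sigma^2$. This multiplies rates by $\sigma^2/C^2$ and costs by $\sigma^4/C^2$.

### A. The Distributed Control Algorithm

The Fisher information of a probability measure on $\mathbb R$ is

$$J(\mu)=\sup_{g\in C_c^1(\mathbb R)}\int(2g'-g^2)\,d\mu . \tag{4}$$

It is convex and weakly lower semicontinuous. For $\mu$ supported on $[0,1]$, it is finite exactly when $d\mu=\psi^2dx$ with $0\le\psi\in H_0^1(0,1)$, and then $J(\mu)=4\int\psi'^2$; see [11, Ch. 4]. We identify measures with their densities and set

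$$j(m)=\min\{J(\mu):\ \mu\text{ is supported on }[0,1]\text{ and has mean }m\}.$$

The function $j:[0,1]\to[0,\infty]$ is convex and lower semicontinuous.

**Lemma IV.1.** *For $0<m<1$,*

$$4\pi^2\big(1+3(m-\tfrac12)^2\big)\le j(m)\le\frac{\pi^2}{\min(m,1-m)^2}. \tag{5}$$

*The density $2\sin^2(\pi x)$ is the only one on $[0,1]$ with $J=4\pi^2$. The function $j$ is smooth on $(0,1)$ and is attained by densities $p_m(x)=\sin^2(\pi x)f(m,x)$, with $f$ smooth and positive on $(0,1)\times[0,1]$. There is a smooth function $\chi_m(x)$ on the same set such that*

$$\partial_mp_m+\partial_x(\chi_mp_m)=0,\qquad \int_0^1\chi_mp_m\,dx=1. \tag{6}$$

*Proof:* Let $\psi_1=\sqrt2\sin(\pi x)$, and let $\psi_\perp$ be the component of $\psi$ orthogonal to $\psi_1$. The sine expansion gives $\int\psi'^2\ge\pi^2(1+3\|\psi_\perp\|^2)$. Also,

$$|m-\tfrac12|=\Big|\int(x-\tfrac12)(\psi^2-\psi_1^2)\,dx\Big|\le\tfrac12\|\psi-\psi_1\|\,\|\psi+\psi_1\|=\|\psi_\perp\|.$$

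This proves the lower bound and uniqueness. For the upper bound, rescale $\psi_1^2$ to the largest subinterval of $[0,1]$ centered at $m$.

For $\beta\in\mathbb R$, let $e(\beta)$ be the lowest Dirichlet eigenvalue of $-\partial_x^2+\beta x$ on $(0,1)$, with positive normalized eigenfunction $\phi_\beta$. The eigenvalue is simple, so both depend smoothly on $\beta$, and $\phi_\beta$ has simple zeros at the endpoints. The perturbation formulas [12] give $e'(\beta)=\int x\phi_\beta^2$ and $e''(\beta)<0$. The inequality is strict because $x\phi_\beta$ is not a multiple of $\phi_\beta$.

Test functions concentrated near the endpoints show that $e(\beta)/\beta$ tends to $0$ as $\beta\to\infty$ and to $1$ as $\beta\to-\infty$. Hence $e'$ is a diffeomorphism onto $(0,1)$. For $m=e'(\beta)$, every $\mu$ on $[0,1]$ with mean $m$ satisfies $J(\mu)/4+\beta m\ge e(\beta)$. Equality holds for $p_m=\phi_\beta^2$.

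Finally, put $\chi_m(x)=-p_m(x)^{-1}\int_0^x\partial_mp_m$. The integral vanishes to third order at both endpoints, so $\chi_m$ is smooth. Integration by parts gives $\int\chi_mp_m=\int x\,\partial_mp_m=1$. ■

We split each state as $x_i=y_i+r$. The local part $y_i$ will have a rescaled density $p_m$. The common part $r$ is a small reserve that absorbs the reported fluctuations. The central entity slowly changes $m$ to move energy between the reserve and the local parts.

Choose $\gamma\in[0,1]$, $\delta\in(0,1)$, and a probability density $\rho=\varphi^2$ with $\varphi\in C_c^\infty(0,1)$. Define

$$\ell=1-\delta,\qquad\alpha=\frac{\gamma^2}{2I},\qquad \tilde p_m(y)=\frac1\ell\,p_m\Big(\frac y\ell\Big),\qquad\kappa(r)=\frac2\delta\sin^2\frac{\pi r}\delta,$$

where $\tilde p_m$ and $\kappa$ vanish outside $(0,\ell)$ and $(0,\delta)$, respectively. We abbreviate

$$s_i=(\ln\tilde p_m)'(y_i),\quad s_\kappa=(\ln\kappa)'(r),\quad s_\rho=(\ln\rho)'(m),\quad\chi_i=\chi_m(y_i/\ell).$$

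---

**Algorithm 2** Real-Time Distributed Control

**Initialization:** Draw $m\sim\rho$ and $r\sim\kappa$ independently from the shared seed. RES $i$ privately draws $y_i\sim\tilde p_m$.

**Uplink (RES $i$):** Transmit $\gamma s_i$ through white Gaussian noise. With independent standard Brownian motions $W_i$, the central entity receives

$$dY_i=\gamma s_i\,dt+dW_i .$$

**Central Entity:** Return $Y_i$ to RES $i$. Update and broadcast $(m,r)$ according to

$$dm=-\frac\alpha\ell s_\kappa\,dt,\qquad dr=\alpha\Big(\frac{s_\rho}\ell+s_\kappa\Big)dt-\frac\gamma I\sum_idY_i .$$

**Control (RES $i$):** With $y_i=x_i-r$, draw from the grid

$$dZ_i=\gamma\,dY_i+\Big(\frac{1-\gamma^2}2s_i-\alpha s_\kappa\chi_i\Big)dt+dr .$$

---

### B. Performance of Algorithm 2

We first verify that Gaussian links fit Definition II.2. The information bound is the classical one [13].

**Lemma IV.2.** *Suppose that $dY_i=a_i\,dt+dW_i$, where $a_i$ is a nonanticipating functional of $(\xi_i,U,Y)$ and $\mathbb E\int_0^ta_i^2<\infty$. Then $G^t=(U,Y|_{[0,t]})$ satisfies (P2), and*

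$$\operatorname{MI}(\xi_1^t,\dots,\xi_I^t;G^t)\le\frac12\sum_i\mathbb E\int_0^ta_i^2 .$$

*Proof:* Take as reference the law under which $Y$ is a Brownian motion independent of the loads and seeds. Apply Girsanov's theorem until $\sum_i\int a_i^2$ reaches $n$, and let $n\to\infty$. The actual law has density

$$\prod_i\exp\Big(\int_0^ta_i\,dY_i-\frac12\int_0^ta_i^2\Big),$$

where a factor is zero if its last integral is infinite. Factor $i$ depends only on $(\xi_i^t,G^t)$, which proves (P2). Mutual information is at most the relative entropy with respect to this reference law. The latter equals the stated bound. ■

**Lemma IV.3.** *Algorithm 2 is defined for all time, satisfies $0<x_i<1$ almost surely, and is a real-time protocol. Let $\bar\jmath=\int j\rho$, and let $K_\rho$ be the maximum of $|1-\chi_m(x)|$ over $m\in\operatorname{supp}\rho$ and $x\in[0,1]$. The rate is at most $\gamma^2\bar\jmath/(2\ell^2)$, and*

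$$V\le\frac{J(\rho)}{4\ell^2}+\left(\frac{(1-\gamma^2)\sqrt{I\bar\jmath}}{2\ell}+\frac{\pi K_\rho}{\delta\sqrt I}\right)^2. \tag{7}$$

*Proof:* We show that $(m,r,y_1,\dots,y_I)$ has the invariant density

$$\nu=\rho(m)\,\kappa(r)\prod_i\tilde p_m(y_i).$$

By (1),

$$dy_i=\Big(\frac{1+\gamma^2}2s_i-\alpha s_\kappa\chi_i\Big)dt-dB_i+\gamma\,dW_i.$$

Put $D_i=\partial_{y_i}-I^{-1}\partial_r$, so that $D_i\ln\nu=s_i-s_\kappa/I$. Comparing drifts shows that, on the open set $O=\{\nu>0\}$, the generator is

$$\mathcal Lg=\frac1{2\nu}\sum_i\big[\partial_{y_i}(\nu\,\partial_{y_i}g)+\gamma^2D_i(\nu D_ig)\big]+\Xi\cdot\nabla g,$$

where

$$\Xi_m=-\frac{\alpha s_\kappa}\ell,\qquad \Xi_r=\frac{\alpha s_\rho}\ell-\alpha\sum_is_i,\qquad \Xi_{y_i}=\alpha s_\kappa(1-\chi_i).$$

Write $n_i=\partial_m\ln\tilde p_m(y_i)$. Equation (6) gives $\partial_{y_i}(\chi_i\tilde p_m)=-n_i\tilde p_m/\ell$. Therefore

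$$\frac{\operatorname{div}(\nu\Xi)}\nu=\alpha s_\kappa\Big[-\frac{s_\rho+\sum_in_i}\ell+\frac{s_\rho}\ell-\sum_is_i+\sum_i\Big(s_i+\frac{n_i}\ell\Big)\Big]=0.$$

Extended by zero, $\nu$ and $\nu\Xi$ are Lipschitz with compact support. Integration by parts gives $\int(\mathcal Lg)\nu=0$ for all $g\in C_c^2(\mathbb R^{I+2})$.

We now use the superposition principle [14, Theorem 2.5]: a weakly continuous probability solution of a Fokker–Planck equation, against which the Borel coefficients are integrable, is the family of marginals of a solution of the martingale problem. Set the drift to zero outside $O$. It is $\nu$-integrable, since $s_i,s_\kappa,s_\rho\in L^2(\nu)$, and the diffusion matrix is constant. On every finite time interval we thus obtain a weak solution whose marginals all equal $\nu$.

The functions $\partial_{y_i}s_i$ and $\partial_rs_\kappa$ have inverse-square singularities where $\nu$ vanishes quadratically, and the $n_i$ are bounded. Hence $\mathcal L\ln\nu$ and $|\nabla\ln\nu|^2$ are $\nu$-integrable. By Itô's formula, $\ln\nu$ remains bounded along almost every path up to its exit from $O$ or the end of the interval. The path therefore cannot exit.

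The coefficients are locally Lipschitz on $O$, so pathwise uniqueness identifies this solution with the strong solution of Algorithm 2. The equations for $(m,r)$ have additive forcing $Y$. Given $(m,r)$, the equation for $y_i$ has additive forcing $\gamma Y_i-B_i$. They can be solved pathwise, which gives (P1). Lemma IV.2 gives (P2) and the rate bound, since $\mathbb Es_i^2=\bar\jmath/\ell^2$.

In $\sum_i dZ_i$ the terms $dY_i$ cancel, leaving

$$S=\frac{\gamma^2s_\rho}{2\ell}+\sum_i\Big[\frac{1-\gamma^2}2s_i+\alpha s_\kappa(1-\chi_i)\Big].$$

Given $(m,r)$, the summands are independent, and they are centered by (6). Now (7) follows from $\mathbb Es_\rho^2=J(\rho)$, $\mathbb Es_\kappa^2=4\pi^2/\delta^2$, and the triangle inequality in $L^2$. ■

### C. Optimality of Algorithm 2

Loads increase the uncertainty about each battery, given the messages. Since the state is bounded, this uncertainty must be removed by further messages or by unreported control. Unreported controls are conditionally independent, so their variances add. The next lemma makes this precise.

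**Lemma IV.4.** *For every real-time protocol with rate at most $R<\infty$ and cost $V<\infty$, there are random variables $X,M\in[0,1]$ and a finite number $\bar J$ such that*

- *(a) $\bar J/2\le R+\sqrt{\bar JV/I}$;*
- *(b) $\mathbb Ej(M)\le\bar J$;*
- *(c) $\mathbb E(X-M)^2\le1/(4I)$;*
- *(d) $J(\operatorname{law}X)\le4V$.*

*Proof:* For $\mu$ on $[0,1]$, let $J_\varepsilon(\mu)=J(\mu*\mathcal N(0,\varepsilon))\le1/\varepsilon$. By dominated convergence, this is jointly continuous in $\mu$ (for weak convergence) and $\varepsilon>0$. By convexity, translation invariance, and lower semicontinuity of $J$, it increases to $J(\mu)$ as $\varepsilon\downarrow0$.

Fix a time step $\tau>0$, and let $\Gamma\sim\mathcal N(0,\varepsilon)$ be independent of everything else. A subscript $k$ denotes time $k\tau$, and $\Delta$ denotes the next increment. Let $\mu_{ik}$ be the conditional law of $x_{ik}$ given $G_k$, and put

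$$h_{ik}=h(x_{ik}+\Gamma\mid G_k),\qquad\iota_{ik}=\operatorname{MI}(\xi_{ik};G_k),\qquad\Theta=x_{ik}-\Delta B_i+\Gamma .$$

The $h_{ik}$ lie between $\frac12\ln(2\pi e\varepsilon)$ and $\frac12\ln(2\pi e(\varepsilon+\frac14))$. The $\iota_{ik}$ are finite because the rate is finite.

*Effect of the load.* The increment $\Delta B_i$ is independent of the past. De Bruijn's identity $\partial_\varepsilon h(\mu*\mathcal N(0,\varepsilon))=J_\varepsilon(\mu)/2$ gives

$$h(\Theta\mid G_k)\ge h_{ik}+\frac\tau2\,\mathbb EJ_{\varepsilon+\tau}(\mu_{ik}). \tag{8}$$

*Effect of the messages.* Given $G_k$, the variable $\Theta$ is a function of $(\xi_{i,k+1},\Gamma)$. Causality gives $\operatorname{MI}(\xi_{i,k+1};G_k)=\iota_{ik}$. Data processing and the chain rule yield

$$h(\Theta\mid G_k)-h(\Theta\mid G_{k+1})\le\operatorname{MI}(\xi_{i,k+1};G_{k+1}\mid G_k)=\iota_{i,k+1}-\iota_{ik}. \tag{9}$$

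*Effect of unreported control.* Let $\eta_{ik}=\Delta Z_i-\mathbb E[\Delta Z_i\mid G_{k+1}]$, which is square integrable by (1). Properties (P1) and (P2) imply

$$\sum_i\mathbb E\eta_{ik}^2\le\mathbb E\Big(\sum_i\Delta Z_i\Big)^2\le\tau\,\mathbb E\int_{k\tau}^{(k+1)\tau}S^2. \tag{10}$$

Given $G_{k+1}$, the variable $\Theta$ is a translate of $x_{i,k+1}+\Gamma-\eta_{ik}$. Let $p$ be the conditional density of $x_{i,k+1}+\Gamma$. Since $p(x)e^{x^2/(2\varepsilon)}$ is a mixture of exponentials, it is log-convex, and so $(-\ln p)''\le1/\varepsilon$. Entropy is at most cross-entropy. Taylor's formula and the Cauchy–Schwarz inequality therefore give

$$\begin{aligned}h(\Theta\mid G_{k+1})&\le-\mathbb E\ln p(x_{i,k+1}+\Gamma-\eta_{ik})\\&\le h_{i,k+1}+\sqrt{\mathbb EJ_\varepsilon(\mu_{i,k+1})\,\mathbb E\eta_{ik}^2}+\frac{\mathbb E\eta_{ik}^2}{2\varepsilon}.\end{aligned} \tag{11}$$

*Averaging.* Let $\bar x=I^{-1}\sum_ix_i$. Average the law of $(\mu_{1k},\dots,\mu_{Ik},\bar x_k)$ over $0\le k<n$. These laws live on a compact space. Choose a subsequential limit $\Lambda_\tau$ as $n\to\infty$, and then a subsequential limit $\Lambda$ as $\tau\downarrow0$. Neither depends on $\varepsilon$. Denote the coordinates by $(\mu_1,\dots,\mu_I,X)$, and let $\bar J_{\varepsilon,\tau}$ be the mean of $I^{-1}\sum_iJ_\varepsilon(\mu_i)$ under $\Lambda_\tau$.

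Combine (8), (9), and (11), sum over $i$ and $k<n$, and divide by $In\tau$. The entropy and information terms telescope. Independence of the private data gives $\sum_i\iota_{in}\le\operatorname{MI}(\xi_{1n},\dots,\xi_{In};G_n)$. Using (10) and Cauchy–Schwarz, we obtain as $n\to\infty$

$$\frac12\bar J_{\varepsilon+\tau,\tau}\le R+\sqrt{\frac{\bar J_{\varepsilon,\tau}V}I}+\frac{\tau V}{2\varepsilon I}.$$

Let $\tau\downarrow0$. The resulting inequality bounds $I^{-1}\sum_i\mathbb E_\Lambda J_\varepsilon(\mu_i)$ uniformly in $\varepsilon$. Monotone convergence as $\varepsilon\downarrow0$ proves (a), with $\bar J=I^{-1}\sum_i\mathbb E_\Lambda J(\mu_i)<\infty$.

Let $M$ be the average of the means of the $\mu_i$. Convexity of $j$ gives (b). By (P2), the conditional variance of $\bar x_k$ is at most $1/(4I)$. This passes to the limit and gives (c).

For (d), apply Itô's formula to a primitive of $g\in C_c^1(\mathbb R)$, evaluated at $\bar x$. It shows that $\mathbb E\int_0^t[2g(\bar x)S+g'(\bar x)]$ is bounded in $t$. Since $-4gS-g^2\le4S^2$,

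$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t(2g'-g^2)(\bar x)\le4V.$$

By (1), the long-run mean distance between $\bar x$ and its value at the preceding grid time is at most $\sqrt\tau+\tau\sqrt V$. Thus $\mathbb E_\Lambda(2g'-g^2)(X)\le4V$, and (4) proves (d). ■

The proof of (d) uses neither (P1), (P2), nor the rate. Together with (5), it shows that every causal controller has $V\ge\pi^2$. A centralized controller attains this value by keeping all states equal and using $S=\pi\cot(\pi\bar x)$, with invariant density $2\sin^2(\pi x)$. This is the pursuit rule of [15]. Applied separately by each RES, the same rule costs $I\pi^2$.

We can now prove the main result, stated in the original units.

**Theorem IV.5.** *In the Brownian model of Section II-B, put*

$$v=\frac{\pi^2\sigma^4}{C^2},\qquad R^\star=\frac{2\pi^2\sigma^2}{C^2},\qquad R^{\star\star}=\frac{\sigma^2}{C^2}\int_0^1j(m)\sin^2(\pi m)\,dm .$$

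*There is an absolute constant $K$ such that the following hold.*

1. *For all $I\ge1$ and $R\ge0$,*
$$Iv\Big(1-\frac R{R^\star}\Big)_+^2\le V_I(R)\le Iv\Big(1-\frac R{R^\star}\Big)_+^2+Kv\sqrt I .$$
2. *For all $I\ge1$, we have $\frac1{40}vI^{1/3}\le V_I(R^\star)\le KvI^{1/3}$.*
3. *For $R>R^\star$, with the minimum taken over probability measures on $[0,1]$,*
$$\lim_{I\to\infty}V_I(R)=\frac{\sigma^4}{4C^2}\min\Big\{J(\rho):\ \int j\,d\rho\le\frac{2RC^2}{\sigma^2}\Big\}<\infty. \tag{12}$$
4. *This limit equals the centralized cost $v$ if and only if $R\ge R^{\star\star}$. Moreover, $R^\star<R^{\star\star}<4R^\star$.*

*All assertions remain true if $V_I(R)$ is restricted to Algorithm 2 with Gaussian links of capacity $R$, that is, of mean input power at most $2R$.*

*Proof:* Take $C=\sigma=1$. Lemma IV.4(a) can be written as

$$\sqrt{V/I}\ \ge\ \frac{\sqrt{\bar J}}2-\frac R{\sqrt{\bar J}}. \tag{13}$$

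The right side increases with $\bar J$, and $\bar J\ge4\pi^2$ by (b) and (5). This proves the lower bound in assertion 1.

Let $R=R^\star$. We claim that $V\ge I^{1/3}/4$, which is immediate if $V>I/4$. Otherwise, use functions $g$ proportional to $x-\frac12$ on $[0,1]$ in (4). By (d), they give $\|X-\frac12\|_2\ge1/(2\sqrt V)$. By (c), it follows that $\|M-\frac12\|_2\ge1/(4\sqrt V)$. Hence (b) and (5) give $\bar J\ge4\pi^2(1+a)$, where $a=3/(16V)\le1$. Inequality (13) yields

$$\sqrt{V/I}\ge\frac{\pi a}{\sqrt{1+a}}\ge\frac{3\pi}{16\sqrt2\,V}.$$

Thus $V\ge I^{1/3}/2$ in this case. Since $4\pi^2<40$, the lower bound in assertion 2 follows.

For the two upper bounds, fix $\varphi_0\in C_c^\infty(-\frac14,\frac14)$ with $\int\varphi_0^2=1$. For $0<\omega\le1$, run Algorithm 2 with

$$\rho(m)=\frac1\omega\varphi_0\Big(\frac{m-1/2}\omega\Big)^2,\qquad\delta=\frac1{2\sqrt I},\qquad\gamma^2=\min\Big(1,\frac{2R\ell^2}{\bar\jmath}\Big).$$

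The input power is at most $2R$. Since $j$ is smooth with its minimum at $1/2$, we have $\bar\jmath=4\pi^2+O(\omega^2)$. Also $J(\rho)=O(\omega^{-2})$, $K_\rho=O(1)$, and

$$1-\gamma^2\le(1-R/R^\star)_++O(\omega^2+\delta).$$

All implied constants are absolute. By (7),

$$V\le O(\omega^{-2})+\Big(\pi\sqrt I\,(1-R/R^\star)_++O(\sqrt I\,\omega^2+1)\Big)^2.$$

Choose $\omega=I^{-1/4}$ for assertion 1 and $\omega=I^{-1/6}$ for assertion 2.

Now let $R>R^\star$. A smooth density $\rho_0$ concentrated near $1/2$, chosen as above, has $J(\rho_0)<\infty$ and $\int j\rho_0<2R$. The minimum in (12) is therefore finite, and it is attained by lower semicontinuity.

Mix a minimizer with a small amount of $\rho_0$. This makes the constraint strict and, by convexity, increases $J$ arbitrarily little. Next approximate the square root of the mixture in $H_0^1$ by normalized functions $\varphi\in C_c^\infty(0,1)$. By (5) and Hardy's inequality, $\int j\varphi^2$ is continuous on $H_0^1$. We obtain densities $\rho=\varphi^2$ with $\bar\jmath<2R$ and $J(\rho)$ arbitrarily close to the minimum.

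For such a fixed $\rho$, take $\gamma=1$ and $\delta=I^{-1/4}$. For large $I$ the input power is at most $2R$, and (7) gives $\limsup_I V_I(R)\le J(\rho)/4$.

Conversely, consider protocols of rate at most $R$ whose costs stay bounded as $I\to\infty$. Lemma IV.4(a) gives $\bar J\le2R+o(1)$. Pass to a subsequence along which the costs tend to their limit inferior and the laws of $X$ converge to some $\rho$. By (c), the laws of $M$ have the same limit. Lower semicontinuity, together with (b) and (d), gives $\int j\,d\rho\le2R$ and $J(\rho)\le4\liminf V$. This proves assertion 3.

By Lemma IV.1, the limit equals $\pi^2$ exactly when $2\sin^2(\pi m)$ is feasible in (12), that is, when $R\ge R^{\star\star}$. Finally, (5) gives

$$R^\star<R^{\star\star}\le\pi R^\star\int_0^{\pi/2}\frac{\sin^2x}{x^2}\,dx<4R^\star .$$

For the last step, $\sin^2x/x^2\le1-x^2/3+2x^4/45$ bounds the integral by $1.23$. ■

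**Remark IV.6.** *The two thresholds have different causes. Rate $R^\star$ is just enough to report all corrective actions when the batteries are half full on average. Centralized performance requires the average charge to range over the whole capacity. Keeping it near $m$ costs rate $j(m)/2$ in normalized units, and $R^{\star\star}$ is the mean of this cost under centralized operation.*

### D. Comparison to Earlier Work

*a) Single systems:* Lifshits and Setterqvist [15] obtained the optimal Markovian rule for following a Brownian motion within a strip by minimizing Fisher information. Li, Khisti, and Mahajan [8] found the least information leakage of one battery with i.i.d. demand. Their policy keeps the conditional law of the charge invariant, an idea that Algorithm 2 also uses. Leighton et al. [7] bound the information needed for feedback by the entropy growth of the uncontrolled dynamics, which for diffusions involves Fisher information.

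For one loop, $R^\star$ is the value to which these principles lead, and we claim no novelty for that. Theorem IV.5 adds the network problem, in which messages compete with unreported local control and only the total demand is penalized. To our knowledge, the quadratic trade-off, the critical exponent, and the second threshold are new.

*b) Communication in allocation problems:* Theorem III.3 combines the rectangle property of protocols [10] with entropy-constrained quantization [16] and the geometry of the battery problem. Interaction is known to reduce communication greatly in some worst-case allocation problems [17]. Here it gives no first-order gain. Coordination complexity [18] measures the broadcast of a coordinator who already knows the data, whereas we measure what the coordinator must learn. A phase transition in the message rate also occurs in load balancing for queues [19].

## V. A Numerical Illustration

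Take $C=2$ kWh, as in [1]. Suppose, for illustration, that half-hourly load fluctuations are uncorrelated with standard deviation $0.3$ kW. Matching variances gives $\sigma^2=0.045$ kWh$^2$/h.

In the Brownian model, the optimal root-mean-square fluctuation of the total demand is then about $0.07\sqrt I$ kW without communication and $0.07$ kW under centralized control. The threshold $R^\star$ is about $7.7$ bits per household per day. Gaussian links with feedback and a capacity of $31$ bits per day attain centralized performance as $I\to\infty$. These figures evaluate the formulas above and are not fitted to measured data.

## VI. Conclusion

For identical batteries and i.i.d. loads, we have determined the large-population trade-off between communication and performance in two models. In the scheduling problem of [1], under strict complementarity, one round is asymptotically optimal and a finite budget gives the exact optimum with high probability. In the Brownian real-time model, one threshold marks where the total fluctuation stops growing with the network, and a second marks where further information has no value in the limit.

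The real-time lower bounds apply to digital messages, but our matching construction uses Gaussian links with feedback. The exact thresholds for real-time digital messages remain open. So do the effects of a finite forecast window and of a noisy measurement of the total demand.
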